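# ALMOST EVERYWHERE HIGHER-ORDER DANSKIN FORMULAS FOR A MINIMAX

Claude

*Autonomous unpublished manuscript*

For maxima of $C^m$ functions on $\mathbb R^n$ ($m\geqslant2$) whose dependence on the index is Lipschitz in the local $C^m$ norms, we find the critical order below which the maximum must agree almost everywhere with the active functions. This is done for every infinite compact metric index space. For each order strictly between one and the critical order, the largest possible Hausdorff dimension of the exceptional set is also found.

## 1. Introduction

Let $Q$ and $B$ be nonempty compact metric spaces indexing smooth functions $f_\alpha$ and $g_\beta$ on $\mathbb R^n$. Put $F:=\max_\alpha f_\alpha$ and $G:=\max_\beta g_\beta$, and let $Q_0(x)$, $B_0(x)$ be the sets of indices attaining these maxima at $x$. For the problem

$$\text{(P)}\qquad \min\{F(x)\mid G(x)\leqslant0\},$$

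Luu and Oettli [8] formulated higher-order optimality conditions in which the objective enters only through maxima over $Q_0(x)$ of derivatives of the $f_\alpha$. Among the derivatives they use is the recursive upper Dini derivative

$$\overline f^{(k)}(x;d):=k!\limsup_{e\to d,\ t\downarrow0}t^{-k}\Big[f(x+te)-f(x)-\sum_{i=1}^{k-1}\frac{t^i}{i!}\overline f^{(i)}(x;e)\Big].$$

This derivative can also be applied to $F$ itself. We ask when the two procedures agree, that is, when

$$\overline F^{(i)}(x;d)=\max_{\alpha\in Q_0(x)}f_\alpha^{(i)}(x)d^i\qquad\forall\,d\in\mathbb R^n,\ 1\leqslant i\leqslant k.\tag{1}$$

For $k=1$ this is Danskin's theorem [4]. For $k=2$ it can fail at a kink of a maximum of two functions. It can also fail on an open set, through the envelope-like effect studied by Kawasaki [7]: consider $\max_{|\alpha|\leqslant1}(2\alpha x-\alpha^2)$.

We show that the answer at almost every point is governed by a number $\gamma(Q)$, the rate of decay of the least total diameter of a cover of $Q$ by $N$ sets. If $k<2+\gamma(Q)$, then (1) holds almost everywhere for every family that is Lipschitz in $\alpha$ with respect to the local $C^{k+1}$ norms. If $k>2+\gamma(Q)$, it fails on a set of positive measure for some such family of quadratics. We leave the critical order itself undecided.

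Alexandrov's theorem [1] gives $F$ a second-order expansion almost everywhere, but does not identify it with that of an active function. When $\gamma(Q)=0$, our dimension estimate reduces to the bound found for convex functions by Buczolich and Seuret [3]. The use of covering numbers for maximum functions goes back to Yomdin; see [10]. We know of no earlier determination of the critical order for a prescribed index space. Our main tool is a Harnack-type inequality for the gaps $F-f_\alpha$. It is modelled on the near-linear Davenport–Schinzel bounds for envelopes of finitely many polynomials [9], with clusters of functions in place of single ones.

## 2. Higher-Order Contact with the Active Functions

Let $\rho$ be the metric of $Q$, and fix an integer $m\geqslant2$.

**Basic Assumption 2.1.** *Each $f_\alpha$ belongs to $C^m(\mathbb R^n)$. On each bounded set, the partial derivatives of $f_\alpha-f_{\alpha'}$ of orders $0,\dots,m$ are bounded by a constant multiple of $\rho(\alpha,\alpha')$.*

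For real $\kappa>1$, let $E_\kappa(f)$ be the set of points $x$ at which the relation

$$F(y)=f_\alpha(y)+o(\|y-x\|^\kappa)\qquad(y\to x)$$

fails for some $\alpha\in Q_0(x)$.

**Definition 2.2.** Let $\sigma(N)$ be the infimum of $\sum_j\operatorname{diam}Q_j$ over all covers of $Q$ by at most $N$ sets $Q_j$. Put

$$\gamma(Q):=\sup\{\lambda\geqslant0\mid\sigma(N)=O(N^{-\lambda})\},\qquad\omega:=\min\{m,\,2+\gamma(Q)\}.$$

**Example 2.3.** Let $b$ be the upper box dimension of $Q$. Covers by sets of equal size give $1+\gamma(Q)\geqslant1/b$. Equality holds for $Q\subseteq\mathbb R$, since $N$ subsets of $\mathbb R$ of total diameter at most $s$ can be covered by $2N$ intervals of length $s/N$. In particular, the countable set $\{0\}\cup\{j^{-a}\mid j\in\mathbb N\}$, $a>0$, has $\gamma=a$. In general the inequality can be strict: the set $\{0\}\cup\{j^{-a}e_j\}\subseteq\ell_2$ has $\gamma=a$ and $b=1/a$.

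Our main result is the following estimate, together with its converse in Section 3.

**Theorem 2.4.** *Under the basic assumption 2.1, for $1<\kappa<\omega$,*

$$\dim_HE_\kappa(f)\leqslant n-1+\frac{\kappa-1}{\omega-1}.\tag{2}$$

*In particular, $E_\kappa(f)$ has Lebesgue measure zero.*

We prepare the proof in one variable. Fix $\lambda\in[0,m-2]$ and $c_0>0$ with $\sigma(N)\leqslant c_0N^{-\lambda}$ for all $N$. Then $\operatorname{diam}Q\leqslant c_0$. Let $u_\alpha\in C^m[0,1]$ satisfy

$$|u_\alpha^{(j)}-u_{\alpha'}^{(j)}|\leqslant\rho(\alpha,\alpha')\qquad(0\leqslant j\leqslant m),$$

and put $U:=\max_\alpha u_\alpha$. Fix $r\in(0,1]$ and $h>0$. For a closed interval $I\subseteq[0,1]$ define

$$T(I):=\{\alpha\mid\min_I(U-u_\alpha)\leqslant rh\},\qquad\|u\|_I:=\max_I|u'|+|I|\max_I|u''|.$$

Let $\Delta_I(A)$ be the diameter of $\{u_\alpha\mid\alpha\in A\}$ in this seminorm, with $\Delta_I(\emptyset)=0$. Both $T(I)$ and $\Delta_I(A)$ increase with $I$.

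The *cost* of $A$ on $I$ is $r+\Delta_I(A)$. Let $W(I)$ be the infimum of the total costs of finite covers of $T(I)$. Since $T(I)\neq\emptyset$, we have $W(I)\geqslant r$. A *division* of $I$ will always be into closed intervals of equal length at least $h$.

**Lemma 2.5.** *If $I$ is divided into $J_1,\dots,J_K$ and $A\subseteq Q$, then*

$$\sum_j\Delta_{J_j}(A\cap T(J_j))\leqslant15\Delta_I(A)+2Kr.$$

Proof: Write $I=[a,a+\ell]$, $\Delta:=\Delta_I(A)$ and $\eta:=\ell/K$, and number the intervals from left to right. Fix $\alpha_0\in A$ and put

$$v_\alpha(t):=u_\alpha(t)-u_{\alpha_0}(t)+\frac{\Delta}{2\ell}(t-a)^2\qquad(\alpha\in A).$$

Then $0\leqslant v_\alpha''\leqslant2\Delta/\ell$ and $|v_\alpha'|\leqslant2\Delta$ on $I$. Hence $v:=\sup_Av_\alpha$ is convex, and its chord slopes $s_1\leqslant\dots\leqslant s_K$ over the $J_j$ lie in $[-2\Delta,2\Delta]$.

Let $1<j<K$ and $\alpha\in A\cap T(J_j)$. At some $t\in J_j$ we have $v_\alpha(t)\geqslant v(t)-rh$, and so

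$$v_\alpha'(t)\leqslant\frac{v(t+\eta)-v(t)+rh}{\eta}\leqslant s_{j+1}+r.$$

In the same way $v_\alpha'(t)\geqslant s_{j-1}-r$. Since $v_\alpha'$ varies by at most $2\Delta/K$ on $J_j$, it follows that

$$\Delta_{J_j}(A\cap T(J_j))\leqslant s_{j+1}-s_{j-1}+2r+5\Delta/K.$$

Sum over $j$, using the bound $\Delta$ for $j=1$ and $j=K$. ∎

The next lemma says that two clusters can repeatedly be nearly active together only where they are close to each other.

**Lemma 2.6.** *Let $\Delta_I(A),\Delta_I(A')\leqslant\Delta$, and let $\alpha\in A$, $\alpha'\in A'$. In any division of $I$, consider the intervals $J$ for which $T(J)$ meets both $A$ and $A'$. All but at most $8m$ of them satisfy*

$$\Delta_J(A\cup A')\leqslant c_1\big(r+\Delta+|I|^{m-1}\rho(\alpha,\alpha')\big),$$

*where $c_1\geqslant1$ depends only on $m$.*

Proof: Put $w:=u_\alpha-u_{\alpha'}$, $e:=|I|^{m-1}\rho(\alpha,\alpha')$ and $\Lambda:=2r+2\Delta+e$. Taylor's formula gives a polynomial $P$ of degree at most $m-2$ with $|w'-P|\leqslant e$ and $|I|\,|w''-P'|\leqslant e$ on $I$. The set $O:=\{t\in I\mid|P(t)|>\Lambda\}$ has at most $2m$ components, and at most $2m$ boundary points relative to $I$.

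On a component where $P>\Lambda$, we have $(u_\zeta-u_{\zeta'})'>2r$ for all $\zeta\in A$ and $\zeta'\in A'$. Suppose this component contains three of the intervals under consideration. The first and third supply points $t$ and $t'\geqslant t+h$, and indices $\zeta\in A$, $\zeta'\in A'$, with

$$(u_\zeta-u_{\zeta'})(t)\geqslant-rh,\qquad(u_\zeta-u_{\zeta'})(t')\leqslant rh.$$

This contradicts the bound on the derivative. Components where $P<-\Lambda$ are treated by exchanging $A$ and $A'$.

Each boundary point of $O$ lies in at most two intervals. Thus at most $8m$ of the intervals under consideration meet $O$. On any other one, $|P|\leqslant\Lambda$, and Markov's inequality bounds $|J|\max_J|P'|$ by $2m^2\Lambda$. The assertion follows from $\Delta_J(A\cup A')\leqslant2\Delta+\|w\|_J$. ∎

Put $N:=r^{-1/(1+\lambda)}$, so that $N^{-\lambda}=Nr$. In the following estimate it is essential that $c_2$ does not depend on $K$.

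**Lemma 2.7.** *There are constants $c_2=c_2(m)\geqslant2$ and $C=C(m,c_0,K)\geqslant1$ such that, for every division of $I$ into $K$ intervals $J$,*

$$\sum_JW(J)\leqslant c_2W(I)+Cr(1+N|I|).$$

Proof: Let $\ell:=|I|$ and $\nu:=\lceil N\ell\rceil$. Cover $Q$ by sets $Q_1,\dots,Q_\nu$ of total diameter at most $2c_0\nu^{-\lambda}$, and put $e_j:=\ell^{m-1}\operatorname{diam}Q_j$. Since $\lambda\leqslant m-2$,

$$\sum_j(r+e_j)\leqslant\nu r+2c_0\ell N^{-\lambda}\leqslant(1+2c_0)\,r(1+N\ell).\tag{3}$$

Take a finite cover of $T(I)$ by nonempty sets. Assign to each member $A$ the *type* $(j,S)$, where $j$ is the first index with $A\cap Q_j\neq\emptyset$, and $S$ is the set of intervals $J$ with $A\cap T(J)\neq\emptyset$.

Let $A_1,\dots,A_p$ be the members of one type, ordered so that $\Delta_i:=\Delta_I(A_i)$ is nonincreasing. Put $D:=\sum_i\Delta_i$. We cover the sets $A_i\cap T(J)$, $J\in S$, as follows.

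For $i\leqslant K$ we use these sets themselves. By Lemma 2.5 their total cost is at most $15D+3K^2r$.

For $i>K$ we have $\Delta_i\leqslant D/K$. Apply Lemma 2.6 to $A_i$ and $A_p$, with both chosen indices in $Q_j$. On the exceptional intervals we keep $A_i$, at a total cost of at most $8m(r+\Delta_i)$. On each $J\in S$ we merge all the $A_i$, $i>K$, for which $J$ is not exceptional. The merged set has $\Delta_J$-diameter at most $2c_1(r+D/K+e_j)$, and there are at most $K$ merged sets.

The total cost for this type is therefore at most

$$c_2\sum_i(r+\Delta_i)+c_3K^2(r+e_j),$$

where $c_2,c_3$ depend only on $m$. Each $j$ occurs in at most $2^K$ types. Sum over the types, use (3), and take the infimum over the covers of $T(I)$. ∎

**Proposition 2.8.** *Let $\mu>1$ and $\varepsilon>0$. There are an integer $K\geqslant2$ and a constant $H$, depending only on $m,\lambda,c_0,\varepsilon$, with the following property. If $[0,1]$ is divided into cells of length $h=K^{-L}$, $L\in\mathbb N$, then all but at most $Hh^{-\varepsilon-(\mu-1)/(1+\lambda)}$ cells $J$ satisfy*

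$$\max_J(U-u_\alpha)\leqslant H\big(\min_J(U-u_\alpha)+h^\mu\big)\qquad\forall\,\alpha\in Q.\tag{4}$$

Proof: Choose $K$ with $c_2+1\leqslant K^\varepsilon$, and take $C$ from Lemma 2.7. For the moment fix $r\in(0,1]$. Put

$$V(I):=W(I)/r+CN|I|\geqslant1,\qquad H_1:=c_1(1+C+c_0).$$

Call a cell $J$ *bad for $r$* if $\Delta_J(T(J))>H_1r$. We claim that an interval $I$ made of $K^l$ cells contains at most

$$8mC^2(c_2+1)^lV(I)$$

bad cells. This is clear for $l=0$, and we proceed by induction.

Suppose $V(I)\leqslant C$. Then $N|I|\leqslant1$, so $|I|^{m-1}\leqslant r$. Moreover $W(I)<Cr$, so $T(I)$ has a cover by at most $C$ sets, each of $\Delta_I$-diameter at most $Cr$. Apply Lemma 2.6 to every pair of these sets, dividing $I$ into cells. At most $8mC^2$ cells are bad.

Suppose $V(I)>C$. Divide $I$ into $K$ intervals $I'$. By Lemma 2.7,

$$\sum_{I'}V(I')\leqslant c_2W(I)/r+C+2CN|I|\leqslant(c_2+1)V(I),$$

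and the claim follows from the induction hypothesis.

Covering $Q$ by $\lceil N\rceil$ sets gives $V([0,1])\leqslant(2+4c_0+C)N$. Hence $O(h^{-\varepsilon}r^{-1/(1+\lambda)})$ cells are bad for $r$. Let $J$ be any other cell. Every index active somewhere on $J$ belongs to $T(J)$, so

$$\max_J(U-u_\alpha)\leqslant(1+H_1)rh\qquad\forall\,\alpha\in T(J).\tag{5}$$

For $r>1$, inequality (5) holds on every cell, since $U-u_\alpha$ is $c_0$-Lipschitz.

Now discard the cells that are bad for some $r=2^ih^{\mu-1}\leqslant1$, $i\geqslant0$. Summing a geometric series gives the stated bound on their number. Given a remaining cell $J$ and an index $\alpha$, take the least $i\geqslant0$ with $\min_J(U-u_\alpha)\leqslant2^ih^\mu$. Then (5), with $r=2^ih^{\mu-1}$, yields (4). ∎

Proof of Theorem 2.4: It suffices to consider points of the open unit cube. After multiplying $\rho$ by a constant, we may take the constant in 2.1 to be $1$ on $[0,1]^n$. Fix $\lambda,c_0$ as above, $\mu\in(\kappa,\omega)$ and $\varepsilon>0$. Take $K,H$ from Proposition 2.8, and put

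$$s:=n-1+\varepsilon+\frac{\mu-1}{1+\lambda}.$$

Let $\theta$ be the reciprocal of a positive integer, to be chosen below. For $h=K^{-L}$, apply Proposition 2.8 on every axis-parallel unit segment of the cube that passes through a point of $\theta h\mathbb Z^n$. The union $S_h$ of the exceptional cells consists of $O(h^{-s})$ segments of length $h$.

Suppose that the closed ball $Y$ with centre $x$ and radius $m\sqrt n\,h$ lies in the cube and misses $S_h$. Choose $z\in\theta h\mathbb Z^n$ with $\|z-x\|\leqslant\sqrt n\,\theta h$, and choose $\alpha_0\in Q_0(z)$. Put

$$w_\alpha:=f_{\alpha_0}-f_\alpha,\qquad\tau_\alpha:=w_\alpha(z)=F(z)-f_\alpha(z)\geqslant0.$$

The grid $z+h\{0,\dots,m-1\}^n$ lies in $Y$. Each of its edges is covered by at most two adjacent cells satisfying (4). Following edges from $z$, we obtain at all grid points

$$0\leqslant F-f_\alpha\leqslant H_2(\tau_\alpha+h^\mu),\qquad H_2:=(H+1)^{2nm}.$$

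This applies also to $\alpha_0$, so $|w_\alpha|\leqslant H_2(\tau_\alpha+h^\mu)$ on the grid.

On $Y$, the Taylor polynomial of $w_\alpha$ of degree $m-1$ at $z$ approximates $w_\alpha$ within $O(h^m)$ and its gradient within $O(h^{m-1})$, uniformly in $\alpha$. A polynomial of this degree is determined by its values on the grid, and $h^m\leqslant h^\mu$. Scaling and equivalence of norms therefore give

$$\|\nabla w_\alpha\|\leqslant H_3(\tau_\alpha+h^\mu)/h\quad\text{on }Y,$$

where $H_3$ depends only on $H,m,n,c_0$. Choose $\theta$ with $4\sqrt n\,\theta H_3\leqslant1$. Then

$$|w_\alpha(y)-\tau_\alpha|\leqslant\tfrac12(\tau_\alpha+h^\mu)\qquad\forall\,\alpha\in Q,\ \|y-x\|\leqslant\theta h.\tag{6}$$

In particular $w_\alpha(y)\geqslant-h^\mu/2$ for all $\alpha$. If $\alpha\in Q_0(x)$, then $w_\alpha(x)\leqslant0$, so (6) gives first $\tau_\alpha\leqslant h^\mu$ and then $w_\alpha(y)\leqslant2h^\mu$. Consequently

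$$0\leqslant F(y)-f_\alpha(y)\leqslant3h^\mu\qquad\forall\,\alpha\in Q_0(x),\ \|y-x\|\leqslant\theta h.$$

If this holds for all large $L$, then $F(y)-f_\alpha(y)=O(\|y-x\|^\mu)$, and $x\notin E_\kappa(f)$.

Every point of $E_\kappa(f)$ in the open cube thus lies within $m\sqrt n\,h$ of $S_h$ for infinitely many $L$. For each $L$, this neighbourhood is covered by $O(h^{-s})$ sets of diameter $O(h)$. The points in question therefore have $s'$-dimensional Hausdorff measure zero for every $s'>s$. Let $\varepsilon\to0$, $\mu\to\kappa$ and $\lambda\to\omega-2$. ∎

## 3. Sharpness for Every Infinite Index Space

**Theorem 3.1.** *Let $Q$ be infinite. There is a family satisfying the basic assumption 2.1 with the following properties.*

(a) *Equality holds in (2) for all $\kappa\in(1,\omega)$.*

(b) *At every point $x$ of a set of positive measure, all active functions vanish identically and*

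$$\limsup_{t\downarrow0}t^{-\kappa}F(x+te_1)=\infty\qquad\forall\,\kappa>\omega.$$

*If $2+\gamma(Q)\leqslant m$, the $f_\alpha$ can be taken to be polynomials of degree at most two.*

We first transfer the size of $Q$ to the real line. The argument combines a discrete form of Frostman's lemma with a random projection; compare the projection theorems for box dimension in [6]. We use Bourgain's theorem [2]: for every metric space of $N\geqslant2$ points there is a map $\Phi$ into a Euclidean space with

$$\frac{\rho(\alpha,\alpha')}{c\log N}\leqslant\|\Phi(\alpha)-\Phi(\alpha')\|\leqslant\rho(\alpha,\alpha'),$$

where $c$ is an absolute constant.

**Lemma 3.2.** *If $\gamma:=\gamma(Q)<\infty$, there is a Lipschitz function $\phi:Q\to\mathbb R$ whose range has upper box dimension at least $1/(1+\gamma)$.*

Proof: For $0<s<1/(1+\gamma)$ and $j\in\mathbb N$, let $O_{s,j}$ consist of the Lipschitz functions that, for some $r<1/j$, take more than $r^{-s}$ values at mutual distances greater than $r$. This set is open in the Banach space of Lipschitz functions on $Q$. By Baire's theorem it suffices to show that it is dense.

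Choose $\lambda>\gamma$ with $s(1+\lambda)<1$. There are arbitrarily large integers $N$ with $\sigma(N)>10Nr$, where $r:=N^{-1-\lambda}$. Call a finite set $P\subseteq Q$ *sparse* if $\operatorname{diam}P'\geqslant r(|P'|-1)$ for all nonempty $P'\subseteq P$.

There is a sparse set of $N$ points. Otherwise, take a sparse set $P$ of largest cardinality, so that $|P|<N$. By maximality, each $\alpha\in Q$ is the centre of a closed ball of radius $ir$ containing at least $i$ points of $P$, for some integer $i\geqslant1$. The Vitali covering lemma gives disjoint such balls whose fivefold enlargements cover $Q$. There are fewer than $N$ of them, and their radii sum to at most $Nr$. This contradicts $\sigma(N)>10Nr$.

Let $P$ be sparse with $N$ points, and take $\Phi$ on $P$ as above. Put $\psi:=\langle\Phi,Z\rangle/\log N$, where $Z$ is a standard Gaussian vector. A union bound over pairs shows that, with probability tending to $1$, the Lipschitz constant of $\psi$ is at most $3/\sqrt{\log N}$.

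Let $\phi_0$ be any Lipschitz function on $Q$. Call a pair $\alpha,\alpha'\in P$ *close* if the values of $\phi_0+\psi$ at these points differ by at most $r$. The bound on the Gaussian density shows that this has probability $O(r\log^2N/\rho(\alpha,\alpha'))$. By sparseness, the $i$-th nearest neighbour of a point of $P$ is at distance at least $ir/2$. The expected number of close pairs is therefore $O(N\log^3N)$.

Fix a realisation with $O(N\log^3N)$ close pairs and the above Lipschitz bound. By Turán's theorem, some subset of $P$ with at least a constant multiple of $N/\log^3N$ points contains no close pair. For large $N$ this number exceeds $r^{-s}$. Extend $\psi$ to $Q$ with the same Lipschitz constant, and subtract one of its values. Then $\phi_0+\psi\in O_{s,j}$, and the norm of $\psi$ is as small as we please. ∎

Proof of Theorem 3.1: Put $\theta_l:=2^{-l-3}$ for $l\geqslant1$. We shall choose integers $M_l$ increasing so rapidly that $\log M_{l+1}/\log M_l\to\infty$ and $\theta_l=M_l^{o(1)}$. Write

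$$D_l:=\{\xi\in[0,1]\mid\operatorname{dist}(M_l\xi,\mathbb Z)<\theta_l\},\qquad a_{l,j}:=(j-\theta_l)/M_l\quad(1\leqslant j\leqslant M_l).$$

We construct a family containing the zero function, with $F(x)=\max\{0,\sup_lp_l(x_1)\}$. Here $p_l$ is continuous and negative on $[0,1]\setminus\operatorname{cl}D_l$, and

$$p_l(a_{l,j}+t)\geqslant s_lt\quad(0\leqslant t\leqslant\theta_l/M_l),\qquad s_l=M_l^{1-\omega+o(1)}.\tag{7}$$

The family has the form $f_\alpha(x):=\Gamma(\phi(\alpha))(x_1)$. The function $\phi:Q\to\mathbb R$ is Lipschitz, and $\Gamma$ is a Lipschitz curve in a space of functions of one variable.

*Case 1: $\omega=2+\gamma(Q)$.* Take $\phi$ from Lemma 3.2. Upper box dimension is stable under finite unions. By repeated bisection, followed by a translation and possibly a reflection, we may assume that $0\in\phi(Q)$ and that $\phi(Q)\cap(0,\eta)$ has upper box dimension at least $1/(\omega-1)$ for every $\eta>0$.

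We can therefore choose successively arbitrarily large $M_l$, and points $0<t_{l,0}<\dots<t_{l,3M_l}$ of $\phi(Q)$, with $t_{l+1,3M_{l+1}}<t_{l,0}$ and with gaps at least $r_l:=M_l^{1-\omega-1/l}$. Put

$$p_{l,j}(\xi):=M_lr_l\big[(\theta_l/M_l)^2-(\xi-j/M_l)^2\big]\quad(0\leqslant j\leqslant M_l),\qquad p_l:=\max_jp_{l,j}.$$

Set $\Gamma(t_{l,M_l+j}):=p_{l,j}$. Let $\Gamma=0$ outside the intervals $(t_{l,0},t_{l,3M_l})$, and interpolate affinely in between.

The coefficients of $p_{l,j}$ are at most $2M_lr_l$ in modulus, and change by at most $2r_l$ from $j$ to $j+1$. Thus the coefficients of $\Gamma$ are $2$-Lipschitz, and 2.1 holds. Inequality (7) holds with $s_l=\theta_lr_l$.

*Case 2: $\omega=m<2+\gamma(Q)$.* Let $\phi$ be the distance from an accumulation point of $Q$. Choose positive values $t_l$ of $\phi$ with $t_{l+1}<t_l/4$, and take $M_l$ so large that also $t_l=M_l^{o(1)}$. Put

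$$\Gamma(t_l)(\xi):=p_l(\xi):=t_lM_l^{-m}\big[\cos(2\pi M_l\xi)-\cos(2\pi\theta_l)\big].$$

Let $\Gamma=0$ outside the intervals $(t_l/2,2t_l)$, and interpolate affinely. Since $\|p_l\|_{C^m}=O(t_l)$, assumption 2.1 holds. By concavity, (7) holds with $s_l=t_lM_l^{1-m}(1-\cos2\pi\theta_l)/\theta_l$.

We now prove (b). The set $[0,1]\setminus\bigcup_l\operatorname{cl}D_l$ has measure at least $3/4$. If $x_1$ belongs to it, every nonzero member of the family is negative at $x$. Moreover, within distance $1/M_l$ to the right of $x_1$ there is a point $j/M_l$, where $p_l\geqslant s_l\theta_l/M_l=M_l^{-\omega+o(1)}$. This gives (b).

For (a), put $h_l:=s_l^{1/(\kappa-1)}$. Since $\kappa<\omega$, we have $h_l\leqslant\theta_l/M_l$ for all $l\geqslant l_0$, if $l_0$ is large. For these $l$, the intervals $[a_{l,j}-h_l,a_{l,j}]$ miss $D_l$. We call them intervals of level $l$.

The complement of $\bigcup_{l<l_0}D_l$ in $[0,1]$ contains an interval whose length is at least a constant multiple of $1/M_{l_0-1}$. For large $l_0$ it therefore contains an interval of level $l_0$. Starting from this one, retain at each level the intervals contained in those already retained. Let $A$ be the resulting Cantor set.

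A retained interval of level $l-1$ contains at least $q_l:=\lceil M_lh_{l-1}/2\rceil\geqslant2$ intervals of level $l$, separated by gaps of at least $\eta_l:=1/(2M_l)$. The standard estimate for such constructions [5, Example 4.6] gives

$$\dim_HA\geqslant\liminf_{l\to\infty}\frac{\log(q_{l_0+1}\cdots q_{l-1})}{-\log(q_l\eta_l)}\geqslant\frac{\kappa-1}{\omega-1}.$$

Let $x_1\in A$. Then the zero function is active at $x$. By (7), for every $l\geqslant l_0$ there is $t\in[h_l,2h_l]$ with

$$F(x+te_1)\geqslant s_lh_l=h_l^\kappa\geqslant(t/2)^\kappa.$$

Hence $A\times\mathbb R^{n-1}\subseteq E_\kappa(f)$, which proves (a). ∎

## 4. Higher-Order Derivatives and Optimality Conditions

We can now answer the question of the introduction.

**Corollary 4.1.** *Let $k\geqslant2$ be an integer.*

(a) *If $k<2+\gamma(Q)$ and the basic assumption 2.1 holds with $m>k$, then (1) holds outside a set of Hausdorff dimension at most $n-1+(k-1)/(\omega-1)<n$.*

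(b) *If $k>2+\gamma(Q)$, then (1) fails on a set of positive measure for some family of polynomials of degree at most two satisfying 2.1.*

Proof: Let $x\notin E_k(f)$ and $\alpha\in Q_0(x)$. Then $F$ has at $x$ the same Taylor expansion of order $k$ as $f_\alpha$. Induction on $i$ gives $\overline F^{(i)}(x;d)=f_\alpha^{(i)}(x)d^i$ for $i\leqslant k$. Thus (a) follows from Theorem 2.4.

For (b), apply Theorem 3.1(b) with $m=k$. At the points obtained there, (1) would imply $F(x+te_1)\leqslant o(t^k)$, which is false. ∎

For $Q\subseteq\mathbb R$ and $k\geqslant3$, the dividing line is thus upper box dimension $1/(k-1)$. Both alternatives occur among countable sets.

We return to (P). The regularity condition [8, 2.3(ii)] cannot be used here when $k\geqslant2$. It produces a direction in which all active functions have negative first derivative, and by Danskin's theorem no such direction exists at a local minimiser. Outside our exceptional sets, the necessary condition of [8] holds without it.

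Recall that a feasible point $x_0$ is a strict local minimiser of order $k$ if $F(x)\geqslant F(x_0)+c\|x-x_0\|^k$ for some $c>0$ and all feasible $x$ near $x_0$.

**Corollary 4.2.** *Let both families in* (P) *satisfy the basic assumption 2.1, and let $k$ be an integer with $2\leqslant k<\min\{m,2+\gamma(Q),2+\gamma(B)\}$. The set $E:=E_k(f)\cup E_k(g)$ has Hausdorff dimension less than $n$. It is unchanged if one $C^m$ function is added to all the $f_\alpha$ and another to all the $g_\beta$.*

*Let $x_0\notin E$ be feasible, $\alpha\in Q_0(x_0)$ and $\beta\in B_0(x_0)$. Assume that $G(x_0)<0$ or $\nabla g_\beta(x_0)\neq0$.*

(a) *The point $x_0$ is a strict local minimiser of order $k$ for* (P) *if and only if it is one for $\min\{f_\alpha(x)\mid g_\beta(x)\leqslant0\}$.*

(b) *If $x_0$ is a local minimiser for* (P), *then $f_\alpha^{(k)}(x_0)d^k\geqslant0$ whenever $f_\alpha^{(i)}(x_0)d^i\leqslant0$ for $1\leqslant i<k$ and $g_\beta^{(j)}(x_0)d^j\leqslant0$ for $1\leqslant j\leqslant k$.*

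Proof: The assertions on $E$ follow from Theorem 2.4 and the definition.

Let $x_\nu\to x_0$ with $t_\nu:=\|x_\nu-x_0\|^k>0$ and $g_\beta(x_\nu)\leqslant o(t_\nu)$. Choose $e$ with $\nabla g_\beta(x_0)e<0$ if $G(x_0)=0$, and put $e=0$ otherwise. Since $x_0\notin E$, for each $\varepsilon>0$ the points $x_\nu+\varepsilon t_\nu e$ are eventually feasible for (P), and

$$F(x_\nu+\varepsilon t_\nu e)=f_\alpha(x_\nu)+\varepsilon t_\nu\nabla f_\alpha(x_0)e+o(t_\nu).$$

Suppose the growth inequality for (P) holds with a constant $c\geqslant0$. Letting $\varepsilon\to0$, we obtain

$$\liminf_{\nu\to\infty}\,[f_\alpha(x_\nu)-f_\alpha(x_0)]/t_\nu\geqslant c.$$

This gives necessity in (a). With $c=0$ and $x_\nu=x_0+d/\nu$, $d\neq0$, it gives (b). Sufficiency in (a) follows from $F\geqslant f_\alpha$ and $G\geqslant g_\beta$. ∎

The set $E$ contains all points at which $F$ or $G$ is not differentiable, so the corollary makes no assertion there. Finally, we show that the restriction on $k$ is needed for the optimality condition itself.

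**Example 4.3.** Let $Q\subseteq[0,1]$ be the symmetric self-similar Cantor set of dimension $b\in(0,1)$, so that $2+\gamma(Q)=1+1/b$. Its Cantor function $\chi$ is Hölder continuous with exponent $b$ and maps $Q$ onto $[0,1]$. Put $G:=-1$ and

$$f_\alpha(x):=\alpha x-\int_0^\alpha\chi(t)\,dt.$$

For $x\in[0,1]$, the maximum over $\alpha\in[0,1]$ is attained exactly on $\chi^{-1}(x)$, and so equals $F(x)$.

Let $x_0\in(0,1)$ not be a dyadic rational. It has a unique active index $\alpha_0$. Given $x\in[0,1]$, choose $\alpha$ with $\chi(\alpha)=(x+x_0)/2$. Then, for some constant $c>0$,

$$F(x)-f_{\alpha_0}(x)\geqslant\int_{\alpha_0}^{\alpha}(x-\chi(t))\,dt\geqslant\tfrac12|x-x_0|\,|\alpha-\alpha_0|\geqslant c|x-x_0|^{1+1/b}.$$

Let $k>1+1/b$, and subtract the polynomial $f_{\alpha_0}(x)+(x-x_0)^k$ from every $f_\alpha$. Then $x_0$ becomes a strict local minimiser, while the only active function is $-(x-x_0)^k$. The conclusion of Corollary 4.2(b) fails for $d=1$. Such a failure can thus be produced at all but countably many points of $(0,1)$.

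## References

[1] A.D. Alexandrov, 'Almost everywhere existence of the second differential of a convex function and some properties of convex surfaces connected with it', *Leningrad State Univ. Ann. Math. Ser.* **6** (1939), 3–35.

[2] J. Bourgain, 'On Lipschitz embedding of finite metric spaces in Hilbert space', *Israel J. Math.* **52** (1985), 46–52.

[3] Z. Buczolich and S. Seuret, 'Multifractal properties of typical convex functions', *Monatsh. Math.* **187** (2018), 59–78.

[4] J.M. Danskin, 'The theory of max-min, with applications', *SIAM J. Appl. Math.* **14** (1966), 641–664.

[5] K.J. Falconer, *Fractal Geometry: Mathematical Foundations and Applications* (Wiley, Chichester, 1990).

[6] K.J. Falconer and J.D. Howroyd, 'Projection theorems for box and packing dimensions', *Math. Proc. Cambridge Philos. Soc.* **119** (1996), 287–295.

[7] H. Kawasaki, 'An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems', *Math. Programming* **41** (1988), 73–96.

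[8] D.V. Luu and W. Oettli, 'Higher-order optimality conditions for a minimax', *Bull. Austral. Math. Soc.* **54** (1996), 509–516.

[9] M. Sharir and P.K. Agarwal, *Davenport–Schinzel Sequences and Their Geometric Applications* (Cambridge University Press, Cambridge, 1995).

[10] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics **1834** (Springer, Berlin, 2004).
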